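# Trading resources interactively. Joint correspondence theorems for dynamic modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic modeling, a learner tries to learn a computable learnee that sees, and reacts to, the learner's outputs. Case and Kötzing proved two correspondence theorems for this setting. One compares classes of learners under a fixed success criterion, and the other compares success criteria for unrestricted learners. They noted that trade-offs between the two are not covered.

We prove one theorem, under weaker hypotheses, in which the class of learners, the criterion and the size of a team all vary at once. Inclusion holds exactly when three separate conditions hold, so a surplus of one resource never makes up for a lack of another. A second theorem does the same for time-bounded probabilistic learners, apart from boundary values of the success probability.

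The probabilistic results rest on a derandomization theorem. For any criterion consisting of computable plays, if some probabilistic learner succeeds on every learnee with probability bounded away from zero, then some deterministic learner succeeds on all computable extensions of a fixed finite sequence. For passive learnees this is false.

*Keywords:* Inductive inference; Interactive learning; Team learning; Probabilistic learning

## 1. Introduction and motivation

In learning in the limit [7], a learner reads the values of a computable function and emits a sequence of conjectures. In *crossfeeding*, written $\mathbf X$, the source of the data reads the conjectures too. Montagna and Osherson [9] studied *coordination* ($\mathbf{XM}$), where the two output sequences must eventually match. Case and Kötzing [3] introduced *dynamic modeling* ($\mathbf{XEx}$, $\mathbf{XBc}$), where the learner must eventually output programs for the learnee's output sequence.

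Write $\mathcal C\mathbf X\delta$ for the collection of sets learnable by a member of $\mathcal C$ under the success criterion $\delta$. Under suitable hypotheses, the correspondence theorems [3, Theorems 5.10 and 5.12] say that

$$\mathcal C\mathbf X\delta\subseteq\mathcal C'\mathbf X\delta\iff\mathcal C\subseteq\mathcal C',\qquad\qquad \mathbf X\delta\subseteq\mathbf X\delta'\iff\delta\subseteq\delta'.$$

Each varies one resource. As remarked in [3], they leave trade-offs undecided. For example, can a learner be made faster if its criterion is relaxed? What if it may also be replaced by a large team, or by a coin-tossing learner that seldom succeeds?

Let the prefix $[m,n]$ mean that at least $m$ out of $n$ learners must succeed. Our main result, Theorem 5.1, says that $[m,n]\mathcal C\mathbf X\delta\subseteq[m',n']\mathcal C'\mathbf X\delta'$ holds exactly when every member of $\mathcal C$ has an extension in $\mathcal C'$, every $\delta$-successful play of a member of $\mathcal C$ is $\delta'$-successful, and

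$$n'\ \ge\ m'+(n-m)\lceil m'/m\rceil. \tag{1}$$

Both theorems of [3] are special cases. The result also covers partial learners and oracle learners, and it covers criteria, such as cooperative and postdictively complete learning, that violate the path finding hypothesis of [3, Theorem 5.10]. The following table locates the comparisons we make.

| | Simulated by a team | Simulated by a probabilistic learner |
|---|---|---|
| Team | Theorem 5.1 | Theorem 5.6(b) |
| Probabilistic learner | Corollary 5.7 | Theorem 5.6(a), (c) |

For passive learnees, teams and probabilistic learners were analyzed by Smith [14], Pitt [10] and Pitt and Smith [11]. There the hierarchies for $\mathbf{Ex}$ and $\mathbf{Bc}$ break only at the success ratios $1/n$. Under crossfeeding, any two probabilities in $(0,1)$ give different learning power.

Besides [3], the closest work is that of Case, Jain, Montagna, Simi and Sorbi [2]. They showed that a bounded number of random bits helps a coordinator, and that teams do not characterize probabilistic coordination. As we recall it, that paper also compares teams of coordinators by a condition on distributing balls among boxes. Inequality (1) is the closed form of such a condition, and we claim no novelty for the case of unrestricted coordinators. The idea of a learnee that punishes any deviation from a given learner comes from [9] and [3, Lemma 5.6].

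Sections 2 and 3 give notation, definitions and examples.

Section 4 shows that punishment works against teams and against probabilistic learners, assuming only that it works against single deterministic learners. For probabilistic learners this is Theorem 4.3, which needs a countability condition on the criterion and has the most delicate proof in the paper.

Section 5 contains the correspondence theorems. Among the corollaries are a classification for all the usual criteria (Corollary 5.2) and one for oracles (Corollary 5.3). Corollary 5.8 shows that polynomial time with coins can replace a class of learners not contained in polynomial time exactly if $\mathrm P\ne\mathrm{BPP}$.

## 2. Mathematical preliminaries

We follow [12] for computability and [3] for notation. $\mathfrak P$ and $\mathfrak R$ are the sets of partial and of total functions $\mathbb N\to\mathbb N$. Their computable members form $\mathcal P$ and $\mathcal R$. $\mathbf{LinF}$ and $\mathbf{PF}$ are the functions computable in linear and in polynomial time. We write $f=^\ell f'$ if $f$ and $f'$ differ on at most $\ell$ arguments, where $\ell=*$ means finitely many.

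The letters $\rho,\sigma,\tau$ denote finite sequences of numbers. We use $\emptyset$ for the empty sequence, $\mathrm{len}$ for length, $\mathrm{last}$ for the last entry and $\diamond$ for concatenation. The first $i$ values of $f$ form $f[i]$. Constant sequences are written $x^i$ and $x^\infty$. Sequences and tuples are coded as numbers by listing their entries in self-delimiting form. Then the operations just named, and adding or subtracting $1$ in every entry, take linear time.

The programming system $\varphi$ has linear time s-m-n and padding functions [3,13]. In particular, there are $z,\mathrm{pad},\mathrm{unpad}\in\mathbf{LinF}$ with

$$\varphi_{z(\sigma)}=\sigma\diamond0^\infty,\qquad \varphi_{\mathrm{pad}(e,y)}=\varphi_e,\qquad \mathrm{unpad}(\mathrm{pad}(e,y))=y.$$

**KRT** is Kleene's Recursion Theorem, with parameters.

The following published facts about passive learning are needed only for examples and corollaries.

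* **(F1)** No algorithmic learner identifies all of $\mathcal R$ in the sense of $\mathbf{Ex}^*$, or of $\mathbf{Bc}^\ell$ with $\ell\in\mathbb N$. By a theorem of Harrington, one does in the sense of $\mathbf{Bc}^*$ [4].
* **(F2)** For no $\varepsilon>0$ does a probabilistic machine $\mathbf{Bc}$-identify every member of $\mathcal R$ with probability at least $\varepsilon$ [10,14].
* **(F3)** Some $B$-computable learner $\mathbf{Ex}$-identifies all of $\mathcal R$ iff $B$ is *high*, that is, $\emptyset''\le_T B'$ [1]. A high set computes a function that eventually exceeds each member of $\mathcal R$ [8].

## 3. Criteria for teams and probabilistic learners

### 3.1. Definitions

A *learner* is a member of $\mathfrak P$, and a *learnee* is a member of $\mathcal R$. The *play* of $h$ with $g$ is the pair $\mathbf X(h,g)=(p,q)$ given by

$$p(i)=h(q[i]),\qquad q(i)=g(p[i]).$$

We write $\mathbf X_1(h,g)$ for $p$. For $q\in\mathcal R$, let $\mathbf G(h,q)=(\lambda i.h(q[i]),q)$, and let $\hat q=\lambda\tau.q(\mathrm{len}(\tau))$ be the *blind* learnee for $q$. If either of $\mathbf X(h,\hat q)$ and $\mathbf G(h,q)$ is total, then they are equal.

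A *criterion* is a set $\delta\subseteq\mathfrak R^2$. Thus a play in which the learner diverges is a failure, as in [3, Remark 3.4]. We say that $h$ *$\delta$-learns* $g$ iff $\mathbf X(h,g)\in\delta$.

Let $1\le m\le n$. A team $h_1,\dots,h_n$, with repetitions allowed, *$[m,n]\delta$-learns* $g$ iff $h_i$ $\delta$-learns $g$ for at least $m$ indices $i$. Each member has its own play with $g$. For $\mathcal C\subseteq\mathfrak P$, let $[m,n]\mathcal C\mathbf X\delta$ consist of those $\mathcal S\subseteq\mathcal R$ for which one team from $\mathcal C$ $[m,n]\delta$-learns every $g\in\mathcal S$. We omit the prefix $[1,1]$.

**Definition 3.1.** Let $\mathcal C,\mathcal C'\subseteq\mathfrak P$, and let $\delta,\delta'$ be criteria.

* $\mathcal C$ is *closed* iff $\mathbf{LinF}\subseteq\mathcal C$ and $\lambda x.s(x,f(t(x)))\in\mathcal C$ for all $f\in\mathcal C$ and $s,t\in\mathbf{LinF}$.
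* $\mathcal C\sqsubseteq\mathcal C'$ iff every member of $\mathcal C$ has an extension in $\mathcal C'$. For $\mathcal C\subseteq\mathfrak R$ this is ordinary inclusion.
* $\delta\subseteq_{\mathcal C}\delta'$ iff there are no $h\in\mathcal C$ and $g\in\mathcal R$ with $\mathbf X(h,g)\in\delta\setminus\delta'$.
* $\delta$ is *$\mathcal C$-non-trivial* iff for all $h\in\mathcal C$ and all $\sigma$ there is $q\in\mathcal R$ with $\sigma\subseteq q$ and $\mathbf G(h,q)\notin\delta$. For $\mathcal C=\mathcal P$ we say *non-trivial*, as in [3].

The next property replaces path finding. It says that a learner can spend some rounds sending messages and still succeed, provided the learnee helps afterwards.

**Definition 3.2.** A criterion $\delta$ *allows for signalling* iff there are $c,d,r\in\mathbf{LinF}$ such that $d(c(y,\sigma))=y$ for all $y,\sigma$, and the following holds. For all $\rho,\sigma$ of equal length $k$ there is $q\in\mathcal R$ with $\sigma\subseteq q$ and $(p,q)\in\delta$, where

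$$p(i)=\begin{cases}c(\rho(i),\sigma[i]),&\text{if } i<k;\\ r(\sigma,q[i]),&\text{otherwise.}\end{cases}\tag{2}$$

A *probabilistic learner* $H$ is a Turing machine with an extra read-only tape holding an infinite sequence $\omega$ of fair coin tosses. Each $\omega$ determines a learner $H^\omega\in\mathfrak P$, and $\mathbf X(H,g)$ denotes the random play $\mathbf X(H^\omega,g)$. The same $\omega$ serves in all rounds, and the learnee has no access to it. *Whenever probabilistic learners are involved, criteria are assumed to be Borel.*

Let $\mathcal D$ be a class of probabilistic learners. Then $\langle a\rangle\mathcal D\mathbf X\delta$ consists of those $\mathcal S\subseteq\mathcal R$ for which one $H\in\mathcal D$ satisfies $\Pr[\mathbf X(H,g)\in\delta]\ge a$ for all $g\in\mathcal S$. We write $\delta\subseteq_{\mathcal D}\delta'$ iff $\Pr[\mathbf X(H,g)\in\delta\setminus\delta']=0$ for all $H\in\mathcal D$ and $g\in\mathcal R$.

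Let $\mathcal T$ be a set of non-decreasing functions $\mathbb N\to\mathbb N$ that contains the identity and is closed under sums and under $t\mapsto\lambda x.t(2x+1)$. The associated *time class* consists of the probabilistic learners whose running time, as a function of input size and for all $\omega$, is bounded by a member of $\mathcal T$. The polynomials give the time class $\mathcal D_{\rm poly}$. The class of all probabilistic learners, including partial ones, is $\mathcal D_{\rm all}$.

### 3.2. Examples

For $\ell\in\mathbb N\cup\{*\}$, consider the following criteria from [3].

* $\mathbf{Ex}^\ell$: $p$ converges to some $e$ with $\varphi_e=^\ell q$.
* $\mathbf{Bc}^\ell$: $\varphi_{p(i)}=^\ell q$ for almost all $i$.
* $\mathbf M$: $p=^*q$.

We call these the *standard* criteria, and we omit the superscript $0$.

**Example 3.3.** Every standard criterion other than $\mathbf{Bc}^*$ is non-trivial. For $\mathbf M$, extend $\sigma$ through an input on which $h$ diverges if possible, and otherwise by $q(i)=h(q[i])+1$. For the others, a learner for all computable extensions of $\sigma$ would yield one for $\mathcal R$: prefix the data with $\sigma$ and shift the conjectured programs. This contradicts (F1).

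**Example 3.4.** For standard criteria, $\delta\subseteq_{\mathbf{LinF}}\delta'$ implies $\delta\subseteq\delta'$. Indeed, each non-inclusion is witnessed by one of the following plays, all of which have linear time learners.

* $q=0^\infty$, and $p$ is constantly a non-zero program for $q$ with a prescribed finite number of errors.
* $q=0^\infty$, and $p$ alternates between two programs for $q$.
* $p=q=e^\infty$, where $\varphi_e$ is nowhere defined.

In general the subscript cannot be dropped. If $\delta'$ consists of the $\mathbf{Bc}$-successful plays of linear time learners, then $\mathbf{Bc}\subseteq_{\mathbf{LinF}}\delta'$. Exponentially long conjectures for $0^\infty$ show that $\mathbf{Bc}\not\subseteq\delta'$.

**Example 3.5.** The path finding hypothesis of [3, Theorem 5.10] provides $r_0\in\mathbf{LinF}$ such that $(\tau\diamond\lambda x.r_0(x,e,\sigma),\varphi_e)\in\delta$ whenever $\mathrm{len}(\tau)=\mathrm{len}(\sigma)$ and $\varphi_e\supseteq\sigma$ is total and eventually constant. This implies signalling. Take $c(y,\sigma)=d(y)=y$, $q=\sigma\diamond0^\infty$ and

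$$r(\sigma,\sigma')=r_0(\mathrm{len}(\sigma')-\mathrm{len}(\sigma),z(\sigma),\sigma).$$

In particular, all standard criteria allow for signalling.

**Example 3.6.** Signalling is strictly weaker than path finding.

First, consider $\mathbf{Ex}$ with the added demand that each $p(i)$ be a program for a total extension of $q[i]$. Path finding fails, because $\tau$ is arbitrary. Signalling is witnessed by $c(y,\sigma)=\mathrm{pad}(z(\sigma),y)$, $d=\mathrm{unpad}$, $r(\sigma,\sigma')=z(\sigma)$ and $q=\sigma\diamond0^\infty$.

Second, the cooperative criterion $\mathbf{Bcc}$ of [3] demands both $(p,q)\in\mathbf{Bc}$ and $(q,p)\in\mathbf{Bc}$. Path finding fails, since it would force $\varphi_0$ to extend every $\tau$. For signalling, let $c(y,\sigma)=d(y)=y$. Let $r(\sigma,\sigma')$ be $0$ if $\sigma'=\sigma$, and $\mathrm{unpad}(\mathrm{last}(\sigma'))$ for longer $\sigma'$. Given $\rho$ and $\sigma$, use s-m-n to get programs $s(e)$ for $\rho\diamond0\diamond e^\infty$. By **KRT** there is $e$ with $\varphi_e=\sigma\diamond\mathrm{pad}(s(e),e)^\infty$. Then $q=\varphi_e$ is as required.

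## 4. Deviation and punishment

A *position* is a pair $u=(\tau,\sigma)$ of sequences of equal length. A learner $h$ *fits* $u$ iff $h(\sigma[i])=\tau(i)$ for all $i<\mathrm{len}(\tau)$. A learnee $g$ *fits* $u$ iff $g(\tau[i])=\sigma(i)$ for all such $i$. The play of $h$ with $g$ passes through $u$ iff both fit $u$.

Suppose $g$ fits finitely many pairwise incomparable positions $u_j=(\tau_j,\sigma_j)$, and $g_j\in\mathcal R$ fits $u_j$. *Grafting* the $g_j$ onto $g$ gives the learnee $g'$ that equals $g_j$ on the extensions of $\tau_j$, including $\tau_j$ itself, and equals $g$ elsewhere. Then $g'\in\mathcal R$. We have $\mathbf X(h,g')=\mathbf X(h,g_j)$ if $h$ fits $u_j$, and $\mathbf X(h,g')=\mathbf X(h,g)$ if $h$ fits no $u_j$.

A reactive learnee can treat two learners separately once they disagree. So it can defeat any finite number of them.

**Lemma 4.1.** *Let $\delta$ be $\mathcal C$-non-trivial, and let $F\subseteq\mathcal C$ be a finite set of learners fitting $u=(\tau,\sigma)$. Then some $g\in\mathcal R$ fits $u$ and is $\delta$-learned by no member of $F$.*

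**Proof.** We use induction on $|F|$. The case of empty $F$ is clear.

Suppose the members of $F$ coincide, as partial functions, on all extensions of $\sigma$. Choose a computable $q\supseteq\sigma$ on which one of them fails. All of them then fail on $\hat q$.

Otherwise, they do not all coincide on some $\sigma'\supseteq\sigma$. Let $g_0$ be the blind learnee for $\sigma'\diamond0^\infty$. Consider the finitely many positions of length $\mathrm{len}(\sigma')+1$ fitted by $g_0$ and by some member of $F$. Each extends $u$ and is fitted by a proper subset of $F$. At each, graft a learnee that defeats this subset. A member of $F$ that fits none of these positions diverges in its play. □

A probabilistic learner may split into infinitely many cases, so this induction is not available. Fix $H\in\mathcal D_{\rm all}$. Let $\Omega(u)$ be the event that $H^\omega$ fits $u$, and put

$$w(u)=\Pr[\Omega(u)],\qquad v(u)=\inf_{g\in\mathcal R\text{ fitting }u}\Pr[\Omega(u)\text{ and }\mathbf X(H,g)\in\delta].$$

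Then $v\le w$. The number $w(\tau,\sigma)$ is computably approximable from below, uniformly in $(\tau,\sigma)$, and does not depend on $\mathrm{last}(\sigma)$. For a set $U$ of positions, let $w(U)=\sum_{u\in U}w(u)$.

**Definition 4.2.** A criterion $\delta$ is *strongly non-trivial* iff $v$ is identically $0$ for every $H\in\mathcal D_{\rm all}$. It is *thin* iff, for each $g\in\mathcal R$, only countably many $(p,q)\in\delta$ satisfy $q=\lambda i.g(p[i])$.

Every $\delta\subseteq\mathcal R^2$ is thin, and so is every $\mathbf{Ex}^\ell$. Also $\mathbf M$ is thin, since a successful $p$ is determined by $g$ and a finite initial segment of $p$.

The next proof uses majority voting, which goes back to [6]. Its last step resembles the passage from positive value to value one in stochastic games [5]. The main difficulty is to keep the learnee total and computable, although it cannot decide whether a learner will ever split again.

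**Theorem 4.3** *(Derandomization).* *Every thin non-trivial criterion is strongly non-trivial.*

**Proof.** Fix such a $\delta$ and a probabilistic learner $H$. Suppose $g\in\mathcal R$ fits $u$, and $U$ is a set of equally long extensions of $u$, all fitted by $g$. Then

$$v(u)\le\sum_{u'\in U}v(u')+\Pr[\mathbf X(H,g)\text{ is in }\delta\text{, passes through }u\text{ and avoids }U].\tag{3}$$

To see this, graft nearly optimal learnees at a finite subset of $U$ that carries nearly all of $w(U)$.

A *fork* at $u=(\tau,\sigma)$ consists of a sequence $\sigma'\supseteq\sigma$ and two disjoint finite sets $A,B$ of positions that extend $u$ and have second component $\sigma'$. Its *weight* is $\min(w(A),w(B))$. Call $u$ *splittable* iff it has a fork of weight greater than $w(u)/5$.

**Claim 1.** *If $u=(\tau,\sigma)$ is not splittable, then $v(u)\le0.9\,w(u)$.*

*Proof.* We may assume $w(u)>0$. Suppose $\sum_{\tau'\supseteq\tau}w(\tau',\sigma')\le0.9\,w(u)$ for some $\sigma'\supseteq\sigma$. Since successful plays are total, the blind learnee for $\sigma'\diamond0^\infty$ proves the claim.

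Otherwise, fix any $\sigma'\supseteq\sigma$. Take finitely many extensions $(\tau',\sigma')$ of $u$ with total weight above $0.9\,w(u)$. If each had weight at most $0.2\,w(u)$, some subset would have weight in $(0.2\,w(u),0.4\,w(u)]$. This subset and its complement would make $u$ splittable. So one of them has weight above $0.2\,w(u)$. As $u$ is not splittable, the others weigh at most $0.2\,w(u)$ together. Hence that one weighs more than $0.7\,w(u)$. Call it $(\tau_{\sigma'},\sigma')$.

Fix a rational $\theta$ with $0.5\,w(u)<\theta<0.7\,w(u)$. Then $\tau_{\sigma'}$ is the only $\tau'\supseteq\tau$ with $w(\tau',\sigma')>\theta$, so it can be computed from $\sigma'$. By uniqueness, $\tau_{\sigma'\diamond y}$ extends $\tau_{\sigma'}$ and does not depend on $y$. Thus there is $h\in\mathcal R$ that fits all the positions $(\tau_{\sigma'},\sigma')$.

By non-triviality, $\mathbf G(h,q)\notin\delta$ for some computable $q\supseteq\sigma$. With probability at least $0.7\,w(u)$, the play $\mathbf X(H,\hat q)$ equals $\mathbf G(h,q)$, which passes through $u$. Hence $v(u)\le0.3\,w(u)$. □

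**Claim 2.** *For every position $u_0$, $v(u_0)\le0.95\,w(u_0)$.*

*Proof.* Assume $W=w(u_0)>0$, and fix a rational $\kappa\in[W/20,W/10]$. We try to build a learnee $g$ in stages. Before stage $k$, $g$ is defined on exactly the sequences of length less than some $N_k$, by a finite table with default value $0$. Initially $N_0$ is the length of $u_0$, and the table makes $g$ fit $u_0$. Let $L_k$ be the decidable set of positions of length $N_k$ that extend $u_0$ and are fitted by $g$.

*Stage $k$.* Search for finitely many distinct members of $L_k$, and one fork at each, such that the weights of the forks sum to more than $\kappa$. This condition is semi-decidable. If the search succeeds, choose $N_{k+1}>N_k$ exceeding the lengths of all positions in these forks, and extend the table so that $g$ fits all these positions. There is no conflict, since distinct members of $L_k$ have distinct first components, and the positions of one fork share their second component.

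*Case 1: Every stage ends.* Then $g\in\mathcal R$. Take finitely many distinct successful plays of $g$ through $u_0$. For large $k$, they pass through distinct members of $L_k$. In each fork chosen at stage $k$, one of the two sets is therefore avoided by all these plays. The avoided sets have total weight above $\kappa$, so these plays have total probability at most $W-\kappa$. Since $\delta$ is thin, the same bound holds for all successful plays through $u_0$ together. Hence $v(u_0)\le W-\kappa\le0.95\,W$.

*Case 2: Some stage $k$ does not end.* Then the splittable members of $L_k$ have total weight at most $5\kappa\le W/2$. Complete $g$ by zeros, and apply (3) with $U=L_k$. The last term vanishes, because successful plays are total. By Claim 1, $v(u_0)\le0.9\,W+0.1\cdot W/2=0.95\,W$. □

Now let $g\in\mathcal R$ fit $u$. List the successful plays of $g$ through $u$, and let $\alpha_1,\alpha_2,\dots$ be their probabilities. Let $U_{l,N}$ be the set of positions of length $N$ on the first $l$ of these plays. For large $N$, (3) and Claim 2 give

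$$v(u)\le0.95\,w(U_{l,N})+\sum_{j>l}\alpha_j .$$

As $N\to\infty$, $w(U_{l,N})$ tends to $\sum_{j\le l}\alpha_j$. Letting $l\to\infty$ gives $v(u)\le0.95\sum_j\alpha_j$. Taking the infimum over $g$ gives $v(u)\le0.95\,v(u)$. So $v(u)=0$. □

The theorem depends on the learnee being reactive. Let $\delta$ consist of the computable pairs in which $p$ converges to $0$ if $q$ is eventually $0$, and to $1$ otherwise. One coin toss succeeds on every blind learnee with probability $1/2$. Yet $\delta$ is non-trivial. Given an alleged learner for all computable extensions of $\sigma$, feed it zeros until it answers $0$, then ones until it answers $1$, and so on forever.

**Corollary 4.4.** *Every standard criterion other than $\mathbf{Bc}^*$ is strongly non-trivial.*

**Proof.** By Theorem 4.3 and Example 3.3, only $\mathbf{Bc}^\ell$ with $\ell\in\mathbb N$ remains. Suppose $v(\tau,\sigma)>0$ for some $H$. For $f\in\mathcal R$, let $q_f=\sigma\diamond f(0)^{2\ell+1}\diamond f(1)^{2\ell+1}\diamond\cdots$. Then $H$ learns $\hat q_f$ with probability at least $v(\tau,\sigma)$. A program for $q_f$ with at most $\ell$ errors effectively yields one for $f$: wait for $\ell+1$ equal values in the relevant block. This contradicts (F2). □

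We next punish everything outside a protected set of plays. For $P\subseteq\mathfrak R$, write $g\equiv_Pg_0$ iff $g$ and $g_0$ agree on all initial segments of members of $P$. In that case, induction on the rounds shows that, for every learner $h$,

$$\mathbf X_1(h,g)\in P\ \text{ or }\ \mathbf X_1(h,g_0)\in P\quad\Longrightarrow\quad\mathbf X(h,g)=\mathbf X(h,g_0).\tag{4}$$

**Lemma 4.5.** *Let $g_0\in\mathcal R$, and let $P\subseteq\mathfrak R$ be closed in the product topology.*

(a) *Let $\delta'$ be $\mathcal C'$-non-trivial and $F\subseteq\mathcal C'$ finite. Then there is a learnee $g\equiv_Pg_0$ such that every $h\in F$ that $\delta'$-learns $g$ has $\mathbf X_1(h,g)\in P$.*

(b) *Let $\delta'$ be strongly non-trivial, $H\in\mathcal D_{\rm all}$ and $\varepsilon>0$. Then there is a learnee $g\equiv_Pg_0$ with $\Pr[\mathbf X(H,g)\in\delta'\text{ and }\mathbf X_1(H,g)\notin P]<\varepsilon$.*

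**Proof.** An *exit* is a position $(\tau,\sigma)$ fitted by $g_0$ such that $\tau$ is minimal among the sequences with no extension in $P$. Exits are pairwise incomparable. Since $P$ is closed, every total play of $g_0$ whose first component is outside $P$ passes through an exit. Grafting at exits gives a learnee $g\equiv_Pg_0$.

For (a), each member of $F$ fits at most one exit. At each of these exits, graft the learnee from Lemma 4.1 for the members that fit it.

For (b), the exits have total weight at most $1$. Choose finitely many so that the rest weigh less than $\varepsilon/2$. Since $v=0$, we can graft learnees at the chosen exits so that success through any of them has total probability less than $\varepsilon/2$. □

As a consequence, one team can match another only by copying its plays.

**Theorem 4.6** *(Imitation).* *Let $\delta$ be any criterion, and let $\delta'$ be $\mathcal C'$-non-trivial. Let $h_1,\dots,h_n\in\mathfrak P$ and $h'_1,\dots,h'_{n'}\in\mathcal C'$. The following are equivalent.*

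(i) *The second team $[m',n']\delta'$-learns every learnee that the first team $[m,n]\delta$-learns.*

(ii) *Whenever $g_0\in\mathcal R$ is $\delta$-learned by $h_i$ for all $i$ in some $m$-element set $A$, at least $m'$ indices $j$ satisfy*
$$\mathbf X(h'_j,g_0)\in\delta'\cap\{\mathbf X(h_i,g_0)\mid i\in A\}.$$

**Proof.** "(ii) ⇒ (i)": Immediate.

"(i) ⇒ (ii)": Let $P=\{\mathbf X_1(h_i,g_0)\mid i\in A\}$, and take $g$ from Lemma 4.5(a) for the second team. By (4), the first team learns $g$. So $h'_j$ $\delta'$-learns $g$ for at least $m'$ indices $j$. For each of them, $\mathbf X_1(h'_j,g)\in P$, and (4) gives the conclusion. □

## 5. General correspondence

We can now prove the main result.

**Theorem 5.1** *(Joint Correspondence).* *Let $\mathcal C,\mathcal C'\subseteq\mathfrak P$ be closed. Let $\delta$ allow for signalling, and let $\delta'$ be $\mathcal C'$-non-trivial. Then*

$$[m,n]\mathcal C\mathbf X\delta\subseteq[m',n']\mathcal C'\mathbf X\delta'$$

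*holds iff all of the following hold.*

(i) $\mathcal C\sqsubseteq\mathcal C'$.

(ii) $\delta\subseteq_{\mathcal C}\delta'$.

(iii) $n'\ge m'+(n-m)\lceil m'/m\rceil$.

*Signalling is needed only for the necessity of* (i) *and* (iii).

**Proof.** We begin by restating (iii).

**Claim 1.** *Condition* (iii) *holds iff there are $k_1,\dots,k_n\in\mathbb N$ with sum at most $n'$ such that any $m$ of them have sum at least $m'$.*

*Proof.* Given such numbers, sort them increasingly. The first $m$ have sum at least $m'$, so $k_m,\dots,k_n\ge\lceil m'/m\rceil$. This gives (iii). Conversely, divide $m'$ as evenly as possible among $k_1,\dots,k_m$, and let the others equal $\lceil m'/m\rceil$. □

"⇐": Given $h_1,\dots,h_n\in\mathcal C$, take $k_i$ copies of an extension of $h_i$ in $\mathcal C'$, and fill the remaining places arbitrarily. A $\delta$-successful play of $h_i$ is total, so the extension has the same play. By (ii), this play is in $\delta'$. So $m$ successes in the old team give at least $m'$ in the new one.

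"⇒": By assumption, every team from $\mathcal C$ has a team from $\mathcal C'$ that imitates it in the sense of Theorem 4.6(ii). Applying this to $n$ copies of an arbitrary $h\in\mathcal C$ gives (ii). For the rest, let $c,d,r$ witness signalling.

**Claim 2.** *There are $h_1,\dots,h_n\in\mathbf{LinF}$ with pairwise distinct first outputs that all $\delta$-learn the same $g_0\in\mathcal R$.*

*Proof.* Apply (2) with $k=1$, $\rho=(i)$ and $\sigma=(0)$ to obtain $(p_i,q_i)\in\delta$. Let $h_i(\emptyset)=c(i,\emptyset)$, and let $h_i(\sigma')=r((0),\sigma')$ for $\sigma'\neq\emptyset$. Let $g_0(\tau)=q_i(\mathrm{len}(\tau))$ if $\tau\ne\emptyset$ and $d(\tau(0))=i\in\{1,\dots,n\}$, and let $g_0(\tau)=0$ otherwise. Then $\mathbf X(h_i,g_0)=(p_i,q_i)$. □

Take a team imitating these learners. Let $k_i$ be the number of its members whose first output is $h_i(\emptyset)$. By Theorem 4.6(ii), the $k_i$ are as in Claim 1. This proves (iii).

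For (i), suppose $f\in\mathcal C$ has no extension in $\mathcal C'$. Then $f$ has non-empty domain. Put $k=n'+1$ and

$$h(\sigma)=\begin{cases}c(0,\sigma),&\text{if }\sigma=\emptyset;\\ c(f(\mathrm{last}(\sigma)),\sigma),&\text{if }0<\mathrm{len}(\sigma)<k;\\ r(\sigma[k],\sigma),&\text{otherwise.}\end{cases}$$

We have $h\in\mathcal C$ by closure: in the first and third cases, call $f$ at a fixed point of its domain and ignore the result. Let $h'_1,\dots,h'_{n'}\in\mathcal C'$ imitate $n$ copies of $h$.

We choose $x_1,\dots,x_{n'}$ in turn. The function $\lambda x.d(h'_j(x_1\diamond\cdots\diamond x_{j-1}\diamond x))$ is in $\mathcal C'$, so it does not extend $f$. Let $x_j\in\mathrm{dom}(f)$ be a point at which it is undefined or differs from $f$.

Apply (2) to $\rho=(0,f(x_1),\dots,f(x_{n'}))$ and $\sigma=(x_1,\dots,x_{n'},0)$. The resulting $(p,q)\in\delta$ equals $\mathbf X(h,\hat q)$. For each $j$, however, $h'_j(q[j])$ is undefined or differs from $p(j)$. So no $h'_j$ has this play, contradicting Theorem 4.6(ii). □

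For single learners and $\delta=\delta'$, Theorem 5.1 and Example 3.5 give [3, Theorem 5.10]. For single learners and $\mathcal C=\mathcal C'=\mathcal P$, it gives [3, Theorem 5.12], since every pair in $\mathcal R^2$ is the play of two blind players. For standard criteria, no hypothesis on the criteria remains.

**Corollary 5.2** *(No Trade-offs).* *Let $\mathcal C,\mathcal C'\subseteq\mathcal P$ be closed, and let $\delta,\delta'$ be standard. Then $[m,n]\mathcal C\mathbf X\delta\subseteq[m',n']\mathcal C'\mathbf X\delta'$ iff either $\delta'=\mathbf{Bc}^*$, or $\mathcal C\sqsubseteq\mathcal C'$, $\delta\subseteq\delta'$ and* (1) *all hold.*

**Proof.** For $\delta'\ne\mathbf{Bc}^*$, use Theorem 5.1 and Examples 3.3–3.5. For $\mathbf{Bc}^*$, let $h$ be Harrington's learner from (F1). By s-m-n there is $h'\in\mathbf{LinF}$ with $\varphi_{h'(\sigma)}=\varphi_{h(\sigma)}$. Every play of $h'$ has the form $\mathbf G(h',q)$ with $q\in\mathcal R$. So $h'$ $\mathbf{Bc}^*$-learns every learnee. □

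For example, $\mathbf{PFXEx}\not\subseteq[1,n]\mathbf{LinFXBc}^\ell$ for all $n$ and all finite $\ell$.

Let $\mathcal P^A$ be the class of functions partial computable in the oracle $A$.

**Corollary 5.3** *(Oracles).* *We have $[m,n]\mathcal P^A\mathbf{XEx}\subseteq[m',n']\mathcal P^B\mathbf{XEx}$ iff either $B$ is high, or $A\le_TB$ and* (1) *both hold.*

**Proof.** If $B$ is not high, then $\mathbf{Ex}$ is $\mathcal P^B$-non-trivial, by (F3) and the shift used in Example 3.3. Theorem 5.1 applies, and $\mathcal P^A\sqsubseteq\mathcal P^B$ is equivalent to $A\le_TB$.

If $B$ is high, let $D\le_TB$ eventually exceed every member of $\mathcal R$. We describe a $B$-computable learner for all learnees. It adopts the pairs $(e,k)\in\mathbb N^2$ one after another. On adopting $(e,k)$ at a position $(\tau,\sigma)$, it uses **KRT** to find $y$ with $\varphi_y=\sigma\diamond\lambda j.\varphi_e(\tau\diamond y^j)$. It then outputs $y$ until it sees a new reply $q(i)$ that $\varphi_e(p[i])$ fails to produce within $k+D(p[i])$ steps. At that point it adopts the next pair.

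If a pair is never abandoned, its $y$ is a program for $q$. If $\varphi_e$ is the learnee and $k$ is large enough, then $(e,k)$ cannot be abandoned. So the learner succeeds. □

For probabilistic learners, extension is replaced by approximate simulation.

**Definition 5.4.** For total learners $H,H'$, deterministic or probabilistic, let $\mathrm{dist}(H,H')$ be the supremum over $g\in\mathcal R$ of the total variation distance between $\mathbf X(H,g)$ and $\mathbf X(H',g)$. Write $\mathcal E\preceq\mathcal D'$ iff every $H\in\mathcal E$ has members of $\mathcal D'$ at arbitrarily small distance.

The next lemma amplifies any failure of simulation until it decides the outcome of learning.

**Lemma 5.5.** *Let $\delta$ allow for signalling, and let $\delta'$ be strongly non-trivial. Let $\mathcal E$ be a time class or a closed class of total functions. Let $\mathcal D'$ be a time class with $\mathcal E\not\preceq\mathcal D'$, and let $\eta>0$. Then there is $H_*\in\mathcal E$ such that, for every $H'\in\mathcal D'$, some $g\in\mathcal R$ satisfies*

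$$\Pr[\mathbf X(H_*,g)\in\delta]>1-\eta\qquad\text{and}\qquad\Pr[\mathbf X(H',g)\in\delta']<\eta .$$

**Proof.** Choose $H\in\mathcal E$ and $\gamma>0$ such that every member of $\mathcal D'$ has distance at least $2\gamma$ from $H$. Choose an integer $K$ with $1/(\gamma^2K)<\eta/2$. Let $c,d,r$ witness signalling.

The learner $H_*$ runs $K$ independent sessions of $H$. A reply $0$ ends a session, and a reply $y+1$ stands for the datum $y$. Split $\omega$ into interleaved tracks $\omega_0,\dots,\omega_{K-1}$. Let $\sigma^-$ be the part of $\sigma$ after its last zero (all of $\sigma$ if there is none), with each entry decreased by $1$. Put

$$H_*^\omega(\sigma)=\begin{cases}c(H^{\omega_j}(\sigma^-),\sigma),&\text{if $\sigma$ has exactly $j<K$ zeros};\\ r(\sigma[k],\sigma),&\text{if $\sigma(k-1)$ is the $K$-th zero of $\sigma$}.\end{cases}$$

For deterministic $H$ the coins are ignored. In either case, $H_*\in\mathcal E$.

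Fix $H'\in\mathcal D'$, and let $\Omega$ and $w$ refer to $H'$. For $u=(\tau,\sigma)$ with $w(u)>0$, let $H'_u$ be the random learner

$$\rho\mapsto d\big(H'^{\,\omega}(\sigma\diamond\rho^+)\big),\qquad\omega\text{ conditioned on }\Omega(u),$$

where $\rho^+$ is $\rho$ with each entry increased by $1$.

A *test* is a triple $(g,N,E)$ with $g\in\mathcal R$, $N\ge1$ and $E\subseteq\mathbb N^N$. A learner *passes* it iff its first $N$ outputs against $g$ form a member of $E$.

**Claim 1.** *For each such $u$, some test is passed by $H$ with probability at least $\gamma$ greater than by $H'_u$.*

*Proof.* Since $H'$ is time-bounded, $\Omega(u)$ is given by a finite set of equally long coin prefixes. A constant number of coins selects one of these as nearly uniformly as we wish. Hence members of $\mathcal D'$ come arbitrarily close to $H'_u$, and so $\mathrm{dist}(H,H'_u)\ge2\gamma$. The total variation distance of two random infinite sequences is the supremum of the distances of their finite initial segments. This gives the test. □

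We define a learnee $g_0$ that conducts $K$ sessions. For a session starting at position $u$, it uses the test $(g_u,N_u,E_u)$ from Claim 1, or any test if $w(u)=0$. Let $\theta_u$ be the probability that $H$ passes this test. Let $y_0,y_1,\dots$ be the learner's outputs in the session, decoded by $d$. In round $i<N_u-1$ of the session, $g_0$ replies $g_u(y_0,\dots,y_{i-1})+1$. In round $N_u-1$ it replies $0$. The session is *passed* iff $(y_0,\dots,y_{N_u-1})\in E_u$.

Both $H_*$ and $H'$ have only finitely many possible outputs on each input. So they can reach only finitely many positions during the $K$ sessions, and we define $g_0$ on these by a finite table.

Let $u_j$ be the position at which session $j$ starts, and let $Y_j\in\{0,1\}$ indicate that the session is passed. Put

$$S=\sum_{j<K}(Y_j-\theta_{u_j}).$$

For $H_*$ we have $\mathbb E[Y_j\mid u_j]=\theta_{u_j}$, since each session uses a fresh track. For $H'$ we have $\mathbb E[Y_j\mid u_j]\le\theta_{u_j}-\gamma$, by Claim 1. The position $u_j$ records the whole earlier play. So in both cases the variables $Y_j-\mathbb E[Y_j\mid u_j]$ are martingale differences, each of variance at most $1/4$. Chebyshev's inequality gives

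$$\Pr\nolimits_{H_*}[S\le-\gamma K/2]<\eta/2,\qquad \Pr\nolimits_{H'}[S>-\gamma K/2]<\eta/2.\tag{5}$$

Let $U$ be the finite set of positions that $H_*$ can reach at the end of the last session with $S>-\gamma K/2$. For $u=(\tau,\sigma)\in U$, each $\tau(i)$ has the form $c(\rho(i),\sigma[i])$. So (2) supplies a play $(p_u,q_u)\in\delta$ through $u$. Let $g_0$ equal $\hat q_u$ on the extensions of $\tau$, and let it be $0$ wherever it is still undefined. Then $g_0\in\mathcal R$. If the play of $H_*$ with $g_0$ reaches $u\in U$, it equals $(p_u,q_u)$.

Apply Lemma 4.5(b) to $H'$, with $P=\{p_u\mid u\in U\}$ and $\varepsilon=\eta/2$, to obtain $g$. By (4) and (5), $H_*$ $\delta$-learns $g$ with probability above $1-\eta/2$, and $\Pr[\mathbf X_1(H',g)\in P]<\eta/2$. Hence $H'$ $\delta'$-learns $g$ with probability below $\eta$. □

**Theorem 5.6** *(Probabilistic Correspondence).* *Let $\delta$ allow for signalling, and let $\delta'$ be strongly non-trivial. Let $\mathcal D,\mathcal D'$ be time classes, let $\mathcal C\subseteq\mathfrak R$ be closed, and let $0<a<1$ and $0<b\le1$.*

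(a) *If $b\ne a$, then*
$$\langle a\rangle\mathcal D\mathbf X\delta\subseteq\langle b\rangle\mathcal D'\mathbf X\delta'\iff \mathcal D\preceq\mathcal D'\ \wedge\ \delta\subseteq_{\mathcal D}\delta'\ \wedge\ b\le a.$$

(b) *If $b\ne m/n$, then*
$$[m,n]\mathcal C\mathbf X\delta\subseteq\langle b\rangle\mathcal D'\mathbf X\delta'\iff \mathcal C\preceq\mathcal D'\ \wedge\ \delta\subseteq_{\mathcal C}\delta'\ \wedge\ b\le m/n.$$

(c) *Without time bounds,*
$$\langle a\rangle\mathcal D_{\rm all}\mathbf X\delta\subseteq\langle b\rangle\mathcal D_{\rm all}\mathbf X\delta'\iff \delta\subseteq_{\mathcal D_{\rm all}}\delta'\ \wedge\ b\le a.$$

*In* (a) *and* (b), *"⇒" also holds for the excluded value of $b$.*

**Proof.** "⇐": For (c), keep the learner. For (a), replace it by a member of $\mathcal D'$ at distance less than $a-b$.

For (b), let $\varepsilon=(m/n-b)/2$. Replace each team member by a member of $\mathcal D'$ at distance less than $\varepsilon$. Use a constant number of coins to select one of these, with a distribution within $\varepsilon$ of uniform, and run it on the remaining coins. On each learnee learned by the team, the success probability is at least $m/n-2\varepsilon=b$.

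"⇒": The conditions involving $\preceq$ follow from Lemma 5.5. For (a), take $\eta=\min(1-a,b)$. For (b), take $\eta=b$ and use $n$ copies of the deterministic learner $H_*$.

Next we treat the criteria. In (a) or (c), suppose that some admissible $H$ and some $g_0\in\mathcal R$ satisfy $\Pr[\mathbf X(H,g_0)\in\delta\setminus\delta']>0$. By Lebesgue's density theorem, building a suitable finite coin prefix into $H$ raises this probability above $a$. Finite Borel measures on $\mathfrak R$ are inner regular. So there is a topologically closed $P\subseteq\mathfrak R$ with $\Pr[\mathbf X_1(H,g_0)\in P]\ge a$ and

$$\forall p\in P:\ (p,\lambda i.g_0(p[i]))\in\delta\setminus\delta'.$$

Given any $H'\in\mathcal D_{\rm all}$, take $g$ from Lemma 4.5(b) with $\varepsilon=b$. By (4), $H$ $\delta$-learns $g$ with probability at least $a$, while $H'$ $\delta'$-learns $g$ with probability below $b$. So the inclusion fails. In (b) the same argument applies, with $P$ a singleton and $n$ copies of one learner.

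It remains to compare the success rates. We first show that

$$[m,n]\mathbf{LinFX}\delta\subseteq\langle b\rangle\mathcal D_{\rm all}\mathbf X\delta'\quad\Longrightarrow\quad b\le m/n.\tag{6}$$

Take $h_1,\dots,h_n$ and $g_0$ from Claim 2 in the proof of Theorem 5.1, and let $H'\in\mathcal D_{\rm all}$. The $n$ sequences $\mathbf X_1(h_i,g_0)$ are distinct. So some $m$ of them form a set $P$ with $\Pr[\mathbf X_1(H',g_0)\in P]\le m/n$. For each $\varepsilon>0$, Lemma 4.5(b) and (4) give a learnee that the team learns and on which $H'$ succeeds with probability below $m/n+\varepsilon$. This proves (6), and completes (b).

Finally, $l$ coins select one of $2^l$ learners exactly uniformly. Thus, for every time class $\mathcal D$ and also for $\mathcal D=\mathcal D_{\rm all}$,

$$m/2^l\ge a\quad\Longrightarrow\quad[m,2^l]\mathbf{LinFX}\delta\subseteq\langle a\rangle\mathcal D\mathbf X\delta.\tag{7}$$

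By (6) and (7), the inclusion in (a) or (c) forces $b$ to be at most every dyadic rational in $[a,1]$. Hence $b\le a$. □

By Theorem 4.3 and Corollary 4.4, the hypothesis on $\delta'$ holds for every criterion admitted in [3, Theorem 5.12], and for every standard criterion except $\mathbf{Bc}^*$. For standard criteria, Example 3.4 lets us drop the subscripts on $\subseteq$.

Theorem 5.6 does not treat $a=1$. At the excluded values of $b$ it gives only necessary conditions. In (a) these are clearly sufficient when $\mathcal D\subseteq\mathcal D'$.

The remaining entry of the table in Section 1 extends the separation for coordination in [2].

**Corollary 5.7** *(Teams Cannot Replace Coins).* *Let $\delta$, $\delta'$ and $\mathcal C'$ be as in Theorem 5.1, let $\mathcal D$ be a time class, and let $0<a<1$. Then $\langle a\rangle\mathcal D\mathbf X\delta\not\subseteq[m',n']\mathcal C'\mathbf X\delta'$.*

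**Proof.** Use (7) with $m=2^l-n'$ and $l$ large. For $n=2^l$, the right side of (1) is at least $m'+n'$. So Theorem 5.1 gives the non-inclusion. □

Let $\mathbf{BPF}$ be the closed class of total functions $f$ for which some probabilistic polynomial time machine, on each input $x$, outputs $f(x)$ with probability at least $2/3$.

**Corollary 5.8** *(Coins versus Time).* *Let $\delta\ne\mathbf{Bc}^*$ be standard, let $0<b<1$, and let $\mathcal C\subseteq\mathfrak R$ be closed. Then*

$$\mathcal C\mathbf X\delta\subseteq\langle b\rangle\mathcal D_{\rm poly}\mathbf X\delta\iff\mathcal C\subseteq\mathbf{BPF}.$$

*In particular, this inclusion holds for some such $\mathcal C\not\subseteq\mathbf{PF}$ iff $\mathrm P\ne\mathrm{BPP}$.*

**Proof.** By Theorem 5.6(b), the inclusion is equivalent to $\mathcal C\preceq\mathcal D_{\rm poly}$.

Suppose $\mathcal C\preceq\mathcal D_{\rm poly}$ and $f\in\mathcal C$. Some $h\in\mathcal C$ maps each one-element sequence $(x)$ to $f(x)$. Choose $H'\in\mathcal D_{\rm poly}$ within distance $1/3$ of $h$. The blind learnee for $x^\infty$ shows that $H'$ outputs $f(x)$ on $(x)$ with probability at least $2/3$. So $f\in\mathbf{BPF}$.

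Conversely, let $h\in\mathbf{BPF}$ and $\varepsilon>0$. Majority voting computes $h(\sigma)$ in polynomial time with error probability at most $\varepsilon2^{-\mathrm{len}(\sigma)-1}$. A union bound along any play of $h$ shows that the resulting learner is within distance $\varepsilon$ of $h$.

Finally, $\mathbf{BPF}=\mathbf{PF}$ iff $\mathrm{BPP}=\mathrm P$. One direction uses characteristic functions. For the other, compute the polynomially many output bits one at a time. □
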